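\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimax Calibration for Imperfect Computer Models\\ with Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L_2$ calibration of \citet{TW} is semiparametric efficient under normal errors when the number $q$ of calibration parameters is fixed. We determine how accurately a smooth function of the $L_2$ projection can be estimated when $q$ is arbitrary relative to the physical sample size $n$. We assume a uniform random design, a bounded true process of Sobolev smoothness $\alpha$ in $d$ variables, and a known computer model of smoothness $m>2$ in its parameters, whose derivative bounds and conditioning do not deteriorate with $q$. We find the minimax rate, in the worst case over such models, as an explicit function of $n$, $q$ and the size of the model discrepancy, with no logarithmic gap. For imperfect models, root-$n$ estimation is possible exactly when $q=O(n^{1-1/(m-1)})$ if $\alpha<d/(2m-4)$, exactly when $q=O(n)$ if $d/(2m-4)\le\alpha<d/4$, and for every $q$ otherwise. For perfect models the same holds with $m+1$ in place of $m$, so imperfection costs one derivative. A corrected $L_2$ calibration attains the rate. Strictly inside the root-$n$ range, and provided that the influence function converges, it is asymptotically normal, and efficient under normal errors.
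\end{abstract}

\section{Introduction}

A computer model of a physical system usually has inputs that cannot be measured. Calibration is the task of inferring them from physical observations. Since the work of \citet{KO}, it has been standard to allow the model to be \textit{imperfect}, meaning that no parameter value reproduces the physical response. \citet{TW} take as the target the \textit{$L_2$ projection} $\theta^*$, which brings the computer output closest to the mean physical response. They smooth the data and project the result onto the model. They prove that this estimator is root-$n$ consistent, and semiparametric efficient under normal errors, whereas ordinary least squares is in general inefficient.

Much of the later theory is built on this result. See \citet{WSL}, \citet{Plumlee}, \citet{GW}, \citet{Tuo19} and \citet{XX} for frequentist and Bayesian procedures, \citet{ZW} for Sobolev norms, and \citet{LZT} for nonuniform designs. The asymptotic results in these papers keep the number $q$ of calibration parameters fixed. In applications, physical runs are scarce and parameters are plentiful. A spatially varying material property, for example, contributes one parameter for each cell of a grid. One would like to know how many parameters $n$ physical observations can support before efficient calibration becomes impossible, and whether imperfection of the model changes the answer.

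This paper answers both questions for well-conditioned models under a uniform random design. Suppose that the mean physical response is bounded and has Sobolev smoothness $\alpha>0$ in $d$ control variables. Suppose that the computer model is known, has smoothness $m>2$ in $\theta$ with bounds that do not depend on $q$, and comes within $L_2$ distance $\delta$ of the mean response. The goal is to estimate $f(\theta^*)$, where $f$ is a coordinate or another smooth quantity of interest. Put $\beta=\alpha/d$ and
\begin{equation}\label{rates}
\rho_0=n^{-\frac{\beta}{2\beta+1}},\qquad
\rho=\min\Big\{\sqrt{\frac qn},\,\rho_0\Big\},\qquad
a_k=\sqrt{\frac{q^{k-1}}{n^{k}}},\qquad
b_k=n^{-\frac{k^2\beta}{2k\beta+k-1}}.
\end{equation}
Theorems \ref{Th upper} and \ref{Th lower} show that, for every $q\ge1$, the minimax rate in the worst case over such computer models is
\begin{equation}\label{main}
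r_n=n^{-1/2}+R_n,\qquad
R_n=\delta\rho^{m-1}+\rho^m+\max_{2\le k<m}\min(a_k,b_k),
\end{equation}
where $k$ runs over integers. The upper bound needs only a finite error variance. The lower bound holds with normal errors and with $f$ a single coordinate.

Formula (\ref{main}) has three consequences. First, an imperfect model has the same root-$n$ threshold as a perfect model with one derivative fewer. Second, the critical number of parameters is a fractional power of $n$, or $n$ itself, or infinite, according to the smoothness of the physical response (Corollary \ref{Co}). In the last case the root-$n$ rate survives with far more parameters than observations, although least squares can lose it as soon as $q\gg\sqrt n$. Third, for smooth models, rough responses and $q>n$, the rate passes through a sequence of plateaus $b_k$ as $q$ increases.

The closest earlier work lies outside the calibration literature. Conditions of the type $q^2=o(n)$ are classical for M-estimators \citep{Portnoy,HS}. Bias correction extends the range to about $n^{2/3}$ for linear projection parameters \citep{CKR} and for Z-estimators \citep{Lin}. For general smooth functionals of a Gaussian mean, the trade-off between smoothness and dimension was discovered by \citet{INK} and \citet{Nem}. \citet{KZ} obtained the rate $n^{-1/2}+(q/n)^{m/2}$ for a functional of smoothness $m$ of a $q$-dimensional mean, $q\le n$. Estimators based on unbiased estimation of Taylor terms are developed by \citet{ZLZ} and \citet{KL}. The rate $b_2$ is that of quadratic functionals \citep{BR,BM}. Thus the terms $\rho^m$ and $\min(a_2,b_2)$ in (\ref{main}) have known counterparts. To our knowledge, the sharp dependence on the discrepancy, the terms with $k\ge3$, and a matching estimator for all $(q,\alpha,m,\delta)$ are new.

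The projection $\theta^*$ is a functional of an infinite-dimensional response, and in general has smoothness only $m-1$. Expanding it around a nonparametric estimate leaves an error bound of order $\rho_0^{m-1}$, which gains nothing from small $q$ or small $\delta$. We expand the computer model instead, and run a fixed number of Newton steps on the resulting polynomial. This produces multilinear forms on $L_2$ that can be estimated as accurately as forms on $\R^q$. For large $q$ we truncate them across resolution levels, in the manner of \citet{KP} and \citet{Robins}. The lower bounds use randomly generated computer models. One construction adapts the bump functionals of \citet{Nem}. The other adapts the second moment method for spiked Gaussian tensors \citep{MRZ} to a setting in which the physical data carry side information about the spike.

Section 2 defines the problem and the corrected $L_2$ calibration. Section 3 proves the upper bound, efficiency and the lower bound. Section 4 treats ordinary least squares, Section 5 works out two examples, and Section 6 discusses limitations.

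\section{$L_2$ Projection with Many Calibration Parameters}

Let $\Omega=[0,1]^d$ and $\Hs=L_2(\Omega)$. We write $|\cdot|$ for the Euclidean norm. The norm of $\Hs$, and the operator norm of a linear or multilinear map, are written $\|\cdot\|$. The physical observations are
\[
y_i^p=\zeta(x_i)+e_i,\qquad i=1,\ldots,n,
\]
where $\zeta$ is the unknown \textit{true process}. The computer model $y^s(x,\theta)$, $\theta\in\Theta\subset\R^q$, is known, and we regard it as a map $\eta(\theta)=y^s(\cdot,\theta)$ from $\Theta$ to $\Hs$. For a known real function $f$, the target is
\[
\tau=f(\theta^*),\qquad \theta^*=\argmin_{\theta\in\Theta}\|\zeta-\eta(\theta)\|.
\]
For $w\in\Hs$ let
\[
Q_w(\theta)=\|w-\eta(\theta)\|^2,\qquad
\Psi_w(\theta)=D\eta(\theta)^*\{\eta(\theta)-w\},\qquad
V_w(\theta)=D\Psi_w(\theta),
\]
where $D$ is the derivative in $\theta$ and $D\eta(\theta)^*$ is the adjoint. Thus $2\Psi_w$ and $2V_w$ are the gradient and the Hessian of $Q_w$. Put
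\begin{equation}\label{h}
V=V_\zeta(\theta^*),\qquad h=D\eta(\theta^*)V^{-1}\nabla f(\theta^*)\in\Hs.
\end{equation}
For fixed $q$ and $N(0,\sigma^2)$ errors, the efficient asymptotic variance of \citet{TW} is $\sigma^2\|h\|^2$. We call $h$ the influence function.

\subsection{Corrected $L_2$ Calibration}\label{Sec method}

The method uses the smoothness indices $\alpha>0$ and $m>2$, and a bound $L$ on $|\zeta|$. Let
\[
p=\lceil m\rceil-1,\qquad \kappa=\min(1,m-2),\qquad
J=\Big\lceil\frac{2\beta+1}{\kappa\beta}\Big\rceil,\qquad K=p(2p)^J.
\]
Set aside $1+J+K$ disjoint auxiliary batches of $n_0$ observations each, using at most half of the data. The remaining observations form the main batch.

\medskip
\textit{Step 1: smoothing.}
Let $N_0$ be the smallest power of $2^d$ that is at least $n_0^{1/(2\beta+1)}$, and let $N_l=2^{dl}N_0$. Divide $\Omega$ into $N_l$ equal cubes, and let $P_l$ be the orthogonal projection onto the piecewise polynomials of degree at most $\lfloor\alpha\rfloor$. Put $\Pi_0=P_0$ and $\Pi_l=P_l-P_{l-1}$. Let $\tilde\zeta$ be the element of the range of $P_0$ whose coefficient on each orthonormal basis function $\phi$ is the average of $y_i^p\phi(x_i)$ over the first auxiliary batch. Let $\bar\zeta$ be $\tilde\zeta$ truncated to $[-2L,2L]$, and write $\Delta=\zeta-\tilde\zeta$. Every other batch $B$ gives an unbiased estimator of $\ip{\Delta}{v}$ for $v\in\Hs$, namely
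\begin{equation}\label{Z}
Z(v)=\ip{\bar\zeta-\tilde\zeta}{v}+\frac1{|B|}\sum_{i\in B}v(x_i)\{y_i^p-\bar\zeta(x_i)\}.
\end{equation}
We write $Z_0$ for the main batch, and $Z'_1,\ldots,Z'_J,Z_1,\ldots,Z_K$ for the other batches.

\medskip
\textit{Step 2: a pilot parameter.}
Let $\theta^{(0)}$ minimize $Q_{\tilde\zeta}$, which is an $L_2$ calibration, and let $\tilde V=V_{\tilde\zeta}(\theta^{(0)})$. If $q\ge N_0$, put $\tilde\theta=\theta^{(0)}$. Otherwise put $\tilde\theta=\theta^{(J)}$, where
\[
\theta^{(j)}=\theta^{(j-1)}-\tilde V^{-1}\big\{\Psi_{\tilde\zeta}(\theta^{(j-1)})-Z'_j\big(D\eta(\theta^{(j-1)})\big)\big\}
\]
and $Z'_j$ is applied to each of the $q$ partial derivatives. If $\tilde V$ is singular or an iterate leaves $\Theta$, the final estimate is set to zero.

\medskip
\textit{Step 3: a polynomial approximation of the target.}
Let $\tilde\eta(u)$ and $\tilde f(u)$ be the Taylor polynomials of degree $p$ of $\eta(\tilde\theta+u)$ and $f(\tilde\theta+u)$ at $u=0$. For $w\in\Hs$ define
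\begin{equation}\label{Gamma}
\Gamma_w(u)=u-\tilde V^{-1}D\tilde\eta(u)^*\{\tilde\eta(u)-\tilde\zeta-w\},\qquad
u_0(w)=0,\quad u_j(w)=\Gamma_w(u_{j-1}(w)).
\end{equation}
These are Newton steps, with a frozen Hessian, for projecting $\tilde\zeta+w$ onto the polynomial model. The function $T(w)=\tilde f(u_J(w))$ is a polynomial of degree at most $K$. Hence
\[
T(w)=A_0+\ip{\tilde h}{w}+\sum_{k=2}^KA_k[w,\ldots,w]
\]
for some $\tilde h\in\Hs$ and symmetric $k$-linear forms $A_k$ on $\Hs$, all determined by Steps 1 and 2.

\medskip
\textit{Step 4: estimation of $T(\Delta)$.}
Let $A$ be a $k$-linear form with a kernel in $L_2(\Omega^k)$; Lemma \ref{Le poly} shows that each $A_k$ has one. We write $A[Z_1,\ldots,Z_k]$ for the result of applying $Z_i$ to the $i$th variable of the kernel, for each $i$. This is well defined almost surely, because the batches are independent. For $\mathbf l=(l_1,\ldots,l_k)$, with ordered entries $l_{(1)}\le\cdots\le l_{(k)}$, let $A^{\mathbf l}=A[\Pi_{l_1}\cdot,\ldots,\Pi_{l_k}\cdot]$ and
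\[
t_l=N_l^{-\beta},\qquad z_l=\sqrt{N_l/n_0},\qquad
t(\mathbf l)=\prod_{i\le k}t_{l_i},\qquad
z(\mathbf l)=n_0^{-1/2}\prod_{i<k}z_{l_{(i)}}.
\]
The number $t(\mathbf l)$ measures the bias from omitting the block $A^{\mathbf l}$, and $z(\mathbf l)$ measures the noise from estimating it. Let $A^\circ$ be the sum of the blocks with $z(\mathbf l)\le t(\mathbf l)$. With $a_k$ and $b_k$ evaluated at sample size $n_0$, put $\hat A_k=A_k[Z_1,\ldots,Z_k]$ if $a_k\le b_k$, and $\hat A_k=A_k^\circ[Z_1,\ldots,Z_k]$ otherwise. The \textit{corrected $L_2$ calibration} is
\begin{equation}\label{estimator}
\hat\tau=A_0+Z_0(\tilde h)+\sum_{k=2}^K\hat A_k.
\end{equation}

\section{Asymptotic Results for the Corrected $L_2$ Calibration}

The constants $d$, $\alpha>0$, $m>2$ and $L\ge2$ are fixed. Everything else, including $q$, $\Theta$, $\eta$, $f$, $\zeta$ and $\delta$, may depend on $n$. The first two conditions concern the physical experiment.
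\begin{enumerate}[{A}1:]
\item The $x_i$ are i.i.d.\ uniform on $\Omega$. The $e_i$ are i.i.d., independent of the $x_i$, with mean zero and variance $\sigma^2\le L$.
\item $\|\zeta\|_{H^\alpha(\Omega)}\le L$ and $\|\zeta\|_{L_\infty(\Omega)}\le L$.
\end{enumerate}
The other three concern the computer model.
\begin{enumerate}[{A}1:]
\setcounter{enumi}{2}
\item $\Theta$ is convex and compact. The Fr\'echet derivatives of $\eta$ and $f$ of orders $1,\ldots,p$ have operator norm at most $L$ on $\Theta$. Those of order $p$ are H\"older continuous in operator norm, with exponent $m-p$ and constant $L$.
\item $\Theta$ contains the ball of radius $1/L$ about $\theta^*$, and $Q_\zeta(\theta)-Q_\zeta(\theta^*)\ge|\theta-\theta^*|^2/L$ for all $\theta\in\Theta$.
\item $\|\zeta-\eta(\theta^*)\|\le\delta$, where $0\le\delta\le L$.
\end{enumerate}

Condition A4 gives $\Psi_\zeta(\theta^*)=0$ and $V\ge I/L$. It is a quantitative form of the assumptions in \citet{TW} that $\theta^*$ is a unique interior minimizer with an invertible Hessian. The computer model need not be smooth or bounded in $x$.

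As an illustration, let $\eta(\theta)=U\theta+F(\mathcal KU\theta)$. Here $U:\R^q\to\Hs$ is a linear isometry, $\mathcal K$ is a bounded operator from $L_2(\Omega)$ to $L_\infty(\Omega)$, and $F$ is a smooth function with bounded derivatives, applied pointwise. The derivative bounds in A3 then hold with constants free of $q$. For any model satisfying A3 and A5 with interior $\theta^*$, the inequality $\|\eta(\theta)-\eta(\theta')\|\ge c|\theta-\theta'|$ and Taylor's formula give $Q_\zeta(\theta)-Q_\zeta(\theta^*)\ge(c^2-\delta L)|\theta-\theta^*|^2$.

Below, $C$ denotes a constant depending only on $(d,\alpha,m,L)$ unless stated otherwise. The symbol $O_p$ is uniform over all problems satisfying A1--A5, and in particular over $q$ and $\delta$. In Sections 3.1 and 3.2, $n_0\to\infty$ and the quantities in (\ref{rates}) are evaluated at sample size $n_0$. Note that $t_l\le t_0\le\rho_0\le z_0\le z_l$ and $t_0\asymp z_0$.

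\subsection{Asymptotic Results for the Polynomial Approximation}

\begin{lemma}\label{Le pilot}
Under A1--A5, Step 2 is well defined with probability tending to one, and
\[
\|\Delta\|=O_p(\rho_0),\quad \sup_{l\ge0}\frac{\|\Pi_l\Delta\|}{t_l}=O_p(1),\quad
\|\tilde V-V\|=O_p(\rho_0^\kappa),\quad |\tilde\theta-\theta^*|=O_p(\rho).
\]
\end{lemma}

\begin{proof}
Piecewise polynomial approximation in Sobolev spaces \citep{DS} gives $\|\zeta-P_l\zeta\|\le Ct_l$. Each coefficient of $\tilde\zeta$ is unbiased with variance at most $C/n_0$, so $E\|\tilde\zeta-P_0\zeta\|^2\le CN_0/n_0$. Since $\Pi_l\Delta=\Pi_l\zeta$ for $l\ge1$, the first two claims follow.

If $\theta'$ minimizes $Q_w$, then A4 gives
\[
|\theta'-\theta^*|^2/L\le Q_\zeta(\theta')-Q_\zeta(\theta^*)\le2\ip{w-\zeta}{\eta(\theta')-\eta(\theta^*)},
\]
and therefore
\begin{equation}\label{stability}
|\theta'-\theta^*|\le2L^2\|w-\zeta\|.
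\end{equation}
Also $V_w=D\eta^*D\eta+\ip{\eta-w}{D^2\eta}$, so A3 and A5 give
\begin{equation}\label{hessian}
\|V_w(\theta)-V\|\le C\big(|\theta-\theta^*|^\kappa+\|w-\zeta\|\big)\quad\text{for }|\theta-\theta^*|\le1/L.
\end{equation}
Hence $|\theta^{(0)}-\theta^*|=O_p(\rho_0)$, $\|\tilde V-V\|=O_p(\rho_0^\kappa)$ and $\|\tilde V^{-1}\|=O_p(1)$. If $q\ge N_0$, then $\rho=\rho_0$ and the proof is complete.

Suppose $q<N_0$, so that $\sqrt{q/n_0}\asymp\rho$. The iteration in Step 2 reads
\[
\theta^{(j)}=\theta^{(j-1)}-\tilde V^{-1}\Psi_\zeta(\theta^{(j-1)})+\tilde V^{-1}\epsilon_j,
\]
where each of the $q$ coordinates of $\epsilon_j$ has conditional mean zero and variance at most $C/n_0$, given the earlier batches. Since $\Psi_\zeta(\theta^*)=0$, (\ref{hessian}) and induction on $j$ give
\[
|\theta^{(j)}-\theta^*|\le O_p(\rho_0^\kappa)\,|\theta^{(j-1)}-\theta^*|+O_p(\rho).
\]
In particular, all iterates are within $O_p(\rho_0)$ of $\theta^*$, and so lie in $\Theta$ with probability tending to one. Finally, $\rho_0^{\kappa J}\le1/n_0\le\rho$.
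\end{proof}

The forms $A_k$ act on an infinite-dimensional space, so their operator norms do not control the variance of their estimators. We use a stronger norm. Let $A$ be a multilinear form each of whose arguments, or \textit{slots}, ranges over $\Hs$ or $\R^q$. For a nonempty set $S$ of slots, let $\|A\|_S$ be the supremum of the Hilbert--Schmidt norm of $A$ as a form in the slots of $S$, when unit vectors are inserted in the other slots. Define
\[
\|A\|_{(q)}=\max_{S\ne\emptyset}\,q^{-(|S|-1)/2}\|A\|_S .
\]
If $|S|=1$, then $\|A\|_S=\|A\|$. If the slots of $S$ are restricted to subspaces of dimensions $d_i$, then summing over orthonormal bases in all of them but one gives
\begin{equation}\label{HS}
\|A\|_S^2\le\|A\|^2\prod_{i\in S\setminus\{i_0\}}d_i\quad\text{for every }i_0\in S.
\end{equation}
Let $\mathbf e_1,\ldots,\mathbf e_q$ be the standard basis of $\R^q$.

\begin{lemma}\label{Le norm}
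(a) If at most one slot of $A$ ranges over $\Hs$, then $\|A\|_{(q)}=\|A\|$.

(b) Suppose that $A$ and $B$ each have a distinguished slot ranging over $\R^q$. Let $A\cdot B=\sum_{j=1}^qA[\ldots,\mathbf e_j]\,B[\ldots,\mathbf e_j]$, a form in all their remaining slots. Then $\|A\cdot B\|_{(q)}\le\|A\|_{(q)}\|B\|_{(q)}$.
\end{lemma}

\begin{proof}
For (a), apply (\ref{HS}), taking $i_0$ to be the $\Hs$ slot when it belongs to $S$.

For (b), write $S=S_A\cup S_B$ and insert unit vectors in the other slots. If $S_B$ is empty, $B$ becomes a vector of length at most $\|B\|$, which is inserted in $A$, and the bound follows. The case of empty $S_A$ is the same. Otherwise, regard $A$ and $B$ as operators $\mathsf A$ and $\mathsf B$ from $\R^q$ to the Hilbert--Schmidt forms in $S_A$ and in $S_B$. Then $A\cdot B$ corresponds to $\mathsf A\mathsf B^*$, and
\[
\|\mathsf A\mathsf B^*\|_{\HS}\le\|\mathsf A\|\,\|\mathsf B\|_{\HS}
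\le q^{(|S_A|-1)/2}\|A\|_{(q)}\cdot q^{|S_B|/2}\|B\|_{(q)}.
\]
The last factor comes from the set consisting of $S_B$ and the distinguished slot.
\end{proof}

\begin{lemma}\label{Le poly}
Under A1--A5,
\[
T(\Delta)-\tau=O_p(\delta\rho^{m-1}+\rho^m+n_0^{-1}),\qquad
\|\tilde h-h\|=O_p(\rho_0^\kappa),\qquad
\max_{2\le k\le K}\|A_k\|_{(q)}=O_p(1).
\]
\end{lemma}

\begin{proof}
Let $u^*=\theta^*-\tilde\theta$, so that $|u^*|=O_p(\rho)$. Since $\Psi_\zeta(\theta^*)=0$,
\[
D\tilde\eta(u^*)^*\{\tilde\eta(u^*)-\zeta\}
=\{D\tilde\eta(u^*)-D\eta(\theta^*)\}^*\{\eta(\theta^*)-\zeta\}
+D\tilde\eta(u^*)^*\{\tilde\eta(u^*)-\eta(\theta^*)\}.
\]
The Taylor errors of $D\tilde\eta$ and $\tilde\eta$ at $u^*$ are at most $C|u^*|^{m-1}$ and $C|u^*|^m$. The first is multiplied by the discrepancy, so
\begin{equation}\label{defect}
|\Gamma_\Delta(u^*)-u^*|=O_p(\delta\rho^{m-1}+\rho^m).
\end{equation}
Because $p\ge2$, we have $D\Gamma_w(0)=I-\tilde V^{-1}V_{\tilde\zeta+w}(\tilde\theta)$. The coefficients of the polynomial $(u,w)\mapsto\Gamma_w(u)$ have operator norms $O_p(1)$. By (\ref{hessian}) and Lemma \ref{Le pilot}, for each fixed $M$,
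\begin{equation}\label{contraction}
\sup\big\{\|D\Gamma_w(u)\|:\ |u|\le M\rho_0,\ \|w\|\le M\rho_0\big\}=O_p(\rho_0^\kappa).
\end{equation}
Induction using (\ref{defect}) and (\ref{contraction}) shows that $|u_j(\Delta)|=O_p(\rho_0)$ and
\[
|u_j(\Delta)-u^*|=O_p(\rho_0^{\kappa j}+\delta\rho^{m-1}+\rho^m),\qquad j\le J.
\]
As $|\tilde f(u^*)-f(\theta^*)|\le C|u^*|^m$ and $\rho_0^{\kappa J}\le1/n_0$, the first claim follows.

We have $|\Gamma_0(u)-\Gamma_\Delta(u)|=O_p(\rho_0)$ uniformly in $|u|\le1$, so $|u_j(0)|=O_p(\rho_0)$ as well. Let $\dot u_j$ be the derivative of $w\mapsto u_j(w)$ at $w=0$. By the chain rule and (\ref{contraction}), for $1\le j\le J$,
\[
\dot u_j=D\Gamma_0(u_{j-1}(0))\,\dot u_{j-1}+\tilde V^{-1}D\tilde\eta(u_{j-1}(0))^*
=V^{-1}D\eta(\theta^*)^*+O_p(\rho_0^\kappa)
\]
in operator norm. Since $\tilde h=\dot u_J^{\,*}\nabla\tilde f(u_J(0))$, the second claim follows.

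For the third claim, note that for $v\in\R^q$,
\[
v^{\mathrm T}\Gamma_w(u)=v^{\mathrm T}u-\ip{\tilde\eta(u)-\tilde\zeta-w}{D\tilde\eta(u)\tilde V^{-1}v}.
\]
This is a sum of boundedly many multilinear forms, evaluated at $(v,u,\ldots,u)$ or at $(v,w,u,\ldots,u)$. Each has at most one $\Hs$ slot and has operator norm $O_p(1)$. By Lemma \ref{Le norm}(a), each has $(q)$-norm $O_p(1)$. Substituting a term of $u_{j-1}(w)$ in one $u$ slot is the operation in Lemma \ref{Le norm}(b). By induction, $v^{\mathrm T}u_j(w)$ is a sum of boundedly many forms of $(q)$-norm $O_p(1)$, evaluated at $(v,w,\ldots,w)$. One more substitution, into the derivatives of $f$ at $\tilde\theta$, gives the same conclusion for the nonconstant terms of $T$. Symmetrization does not increase the norm.
\end{proof}

\subsection{Estimation of Multilinear Forms}

In this subsection we condition on the batches used in Steps 1 and 2. Let $\xi_i(v)=Z_i(v)-\ip{\Delta}{v}$. By (\ref{Z}), A1 and A2, the $\xi_i$ are independent and centered, and
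\begin{equation}\label{noise}
E\xi_0(v)^2\le C\|v\|^2/n,\qquad E\xi_i(v)^2\le C\|v\|^2/n_0\quad(1\le i\le K).
\end{equation}

\begin{lemma}\label{Le forms}
Let $A$ be a $k$-linear form on $\Hs$, $2\le k\le K$. Suppose that $\|A\|_{(q)}\le M$, $\|\Delta\|\le M\rho_0$, and $\|\Pi_l\Delta\|\le Mt_l$ for all $l$. As estimators of $A[\Delta,\ldots,\Delta]$, the statistics $A[Z_1,\ldots,Z_k]$ and $A^\circ[Z_1,\ldots,Z_k]$ have root mean squared errors at most
\[
C\big(a_k+n_0^{-1/2}\rho_0\big)\qquad\text{and}\qquad C\big(b_k+n_0^{-1/2}\rho_0\log^kn_0\big),
\]
respectively, where $C$ may also depend on $M$.
\end{lemma}

\begin{proof}
For a form $B$, let $B_S$ be the form obtained by inserting $\Delta$ in the slots outside $S$. By multilinearity,
\begin{equation}\label{expand}
B[Z_1,\ldots,Z_k]-B[\Delta,\ldots,\Delta]=\sum_{S\ne\emptyset}B_S[\xi_i:i\in S].
\end{equation}
Applying (\ref{noise}) and Fubini's theorem to one variable of the kernel at a time gives
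\begin{equation}\label{variance}
E\,B_S[\xi_i:i\in S]^2\le(C/n_0)^{|S|}\|B_S\|_{\HS}^2 .
\end{equation}
For $B=A$ and $|S|=j$, the square root of this bound is at most $C\rho_0^{k-j}a_j$. If $j=k$ or $q\ge n_0$, it is at most $Ca_k$. Otherwise $a_j\le n_0^{-1/2}$, and it is at most $Cn_0^{-1/2}\rho_0$. This proves the first bound.

For the second, $A[\Delta,\ldots,\Delta]=\sum_{\mathbf l}A^{\mathbf l}[\Delta,\ldots,\Delta]$, and an omitted block contributes at most $Ct(\mathbf l)$. Consider a retained block, and relabel its slots so that $l_1\le\cdots\le l_k$. Let $j$ be the largest element of $S$. The range of $\Pi_l$ has dimension at most $CN_l$. By (\ref{variance}), (\ref{HS}) with $i_0=j$, and $t_l\le z_l$, the root mean square of the term indexed by $S$ in (\ref{expand}) is at most
\[
Cn_0^{-1/2}\prod_{i<j}z_{l_i}\prod_{i>j}t_{l_i}.
\]
If $j=k$, this equals $Cz(\mathbf l)$. If $z_{l_j}\ge1$, it is at most $Cz(\mathbf l)$, because then $z_{l_i}\ge1\ge t_{l_i}$ for all $i\ge j$. In the remaining case, $j<k$ and $z_{l_i}<1$ for all $i\le j$, so it is at most $Cn_0^{-1/2}\rho_0$.

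A retained block satisfies $t(\mathbf l)\ge z(\mathbf l)\ge n_0^{-k/2}$, so there are at most $C\log^kn_0$ of them. By the triangle inequality, the root mean squared error is at most
\[
C\sum_{\mathbf l}\min\{t(\mathbf l),z(\mathbf l)\}+Cn_0^{-1/2}\rho_0\log^kn_0 .
\]
It remains to bound the sum by $Cb_k$, and it suffices to sum over ordered $\mathbf l$. Put
\[
X=\sum_{i<k}l_i,\quad Y=\sum_{i<k}(l_k-l_i),\quad G=N_02^{dX/(k-1)},\quad \Lambda=2^{dY/(k-1)}.
\]
Then $t(\mathbf l)=G^{-k\beta}\Lambda^{-\beta}$ and $z(\mathbf l)=G^{(k-1)/2}n_0^{-k/2}$. The pair $(X,Y)$ determines $l_k$, and hence corresponds to at most $(Y+1)^{k-1}$ indices $\mathbf l$. For fixed $Y$, $t(\mathbf l)$ decreases geometrically in $X$ and $z(\mathbf l)$ increases geometrically. The sum over $X$ of their minimum is therefore at most $C$ times their common value at the real number $G$ where they cross. That value is $b_k\Lambda^{-\beta(k-1)/(2k\beta+k-1)}$. It decays geometrically in $Y$, so the sum over $Y$ is at most $Cb_k$.
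\end{proof}

\subsection{Rate of Convergence and Semiparametric Efficiency}

\begin{theorem}\label{Th upper}
Let $n_0\asymp n$. Then $\hat\tau-\tau=O_p(r_n)$, with $r_n$ given by (\ref{main}), uniformly over all $q\ge1$, $0\le\delta\le L$ and all problems satisfying A1--A5.
\end{theorem}

\begin{proof}
By (\ref{estimator}),
\[
\hat\tau-\tau=\xi_0(\tilde h)+\sum_{k=2}^K\big(\hat A_k-A_k[\Delta,\ldots,\Delta]\big)+\{T(\Delta)-\tau\}.
\]
By Lemmas \ref{Le pilot} and \ref{Le poly}, the hypotheses of Lemma \ref{Le forms} hold with probability arbitrarily close to one when $M$ and $n_0$ are large. Since $a_k\le(q/n_0)^{k/2}$ and $b_k\le\rho_0^k$, we have $\min(a_k,b_k)\le\rho^k\le\rho^m$ for $k\ge m$. Hence, for any choice $n_0\to\infty$,
\begin{equation}\label{master}
\hat\tau-\tau=\xi_0(\tilde h)+O_p\big(R_{n_0}+n_0^{-1/2-\gamma}\big),\qquad \gamma=\frac{\beta}{4\beta+2}.
\end{equation}
Finally, $\|h\|\le L^3$, so $\xi_0(\tilde h)=O_p(n^{-1/2})$ by (\ref{noise}).
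\end{proof}

The estimator in Theorem \ref{Th upper} does not use $\delta$, so it adapts to the size of the discrepancy. To attain the efficient variance, we let the main batch take almost all of the data.

\begin{theorem}\label{Th efficiency}
Consider a sequence of problems satisfying A1--A5 with a fixed error distribution. Suppose that $\sqrt nR_n\to0$ and that the influence functions (\ref{h}) converge in $\Hs$ to some $h_\infty$. If $n_0/n\to0$ sufficiently slowly, then
\begin{equation}\label{linear}
\hat\tau-\tau=\frac1n\sum_{i=1}^nh_\infty(x_i)e_i+o_p(n^{-1/2}),
\end{equation}
and $\sqrt n(\hat\tau-\tau)\to N(0,\sigma^2\|h_\infty\|^2)$ in distribution. The same holds when $\zeta$ is replaced by $\zeta+n^{-1/2}g$, for any fixed $g\in C^\infty(\Omega)$, and $\tau$ by the corresponding target. If the errors are normal, then $\hat\tau$ is semiparametric efficient: it attains the convolution and local asymptotic minimax bounds for this family of perturbations.
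\end{theorem}

\begin{proof}
The remainder in (\ref{master}) is $O_p\{(n/n_0)^{m/2}(R_n+n^{-1/2-\gamma})\}$. This is $o_p(n^{-1/2})$ if $n/n_0\to\infty$ slowly enough. Given Steps 1 and 2, the difference between $\xi_0(\tilde h)$ and the average of $h_\infty(x_i)e_i$ over the main batch has mean zero and variance at most
\[
\frac Cn\Big\{\|\tilde h-h_\infty\|^2+\int_\Omega h_\infty^2(\zeta-\bar\zeta)^2\Big\}.
\]
The first term in braces is $o_p(1)$ by Lemma \ref{Le poly}. So is the second, because $\zeta-\bar\zeta$ is bounded and $\|\zeta-\bar\zeta\|\le\|\Delta\|$. The main batch omits only $o(n)$ observations, so (\ref{linear}) follows.

Now let $w=n^{-1/2}g$ and let $\theta'$ minimize $Q_{\zeta+w}$. By (\ref{stability}), $|\theta'-\theta^*|=O(n^{-1/2})$. By (\ref{hessian}), $V_{\zeta+w}\ge I/(2L)$ on a ball of fixed radius about $\theta^*$, for large $n$. Outside that ball,
\[
Q_{\zeta+w}(\theta)-Q_{\zeta+w}(\theta')\ge|\theta-\theta^*|^2/L-2L\|w\|\,|\theta-\theta^*|.
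\]
So, for large $n$, the perturbed problem satisfies A1--A5 with $4L$ and $\delta+\|w\|$ in place of $L$ and $\delta$. Its true process stays within the truncation level $2L$, and its influence function tends to $h_\infty$. Since $\|w\|\rho^{m-1}=o(n^{-1/2})$, the first part of the proof applies to it.

The equation $\Psi_{\zeta+w}(\theta')=0$ reads $\Psi_\zeta(\theta')=D\eta(\theta')^*w$. By (\ref{hessian}), $\theta'-\theta^*=V^{-1}D\eta(\theta^*)^*w+o(n^{-1/2})$. Hence $\sqrt n\{f(\theta')-f(\theta^*)\}\to\ip{h_\infty}{g}$. Under normal errors, the log-likelihood ratio of $\zeta+w$ to $\zeta$ is
\[
\frac1{\sigma^2\sqrt n}\sum_{i=1}^ng(x_i)e_i-\frac{\|g\|^2}{2\sigma^2}+o_p(1).
\]
By the convolution and minimax theorems \citep[Theorems 3.11.2 and 3.11.5]{VW}, the optimal limit law is centered normal with variance $\sup_g\sigma^2\ip{h_\infty}{g}^2/\|g\|^2=\sigma^2\|h_\infty\|^2$.
\end{proof}

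\subsection{Minimax Lower Bound and the Critical Dimension}

We now show that no term of (\ref{main}) can be improved, even by an estimator tailored to the computer model.

\begin{theorem}\label{Th lower}
Let the errors be $N(0,\sigma^2)$ with $0<\sigma^2\le L$. There are $c_0>0$ and $n_*$, depending only on $(d,\alpha,m,L,\sigma)$, with the following property. For all $n\ge n_*$, $q\ge1$ and $0\le\delta\le L$, there are a computer model on the unit ball of $\R^q$ and a finite set $\mathcal Z$ of true processes, satisfying A1--A5 with $f(\theta)=\theta_1$, such that
\[
\inf_{\check\tau}\max_{\zeta\in\mathcal Z}P_\zeta\big(|\check\tau-\tau|\ge c_0r_n\big)\ge\frac14 .
\]
The infimum is over all estimators, which may depend on the computer model and on $\mathcal Z$.
\end{theorem}

\begin{proof}
It suffices to prove the bound with $r_n$ replaced by each of $n^{-1/2}$, $\min(a_k,b_k)$, $\rho^m$ and $\delta\rho^{m-1}$. Below, $c$, $\varepsilon$ and $\lambda$ are small constants and $N_*$ is a large one, all depending only on $(d,\alpha,m,L,\sigma)$. Let $\psi(x)=\sqrt{12}(x^{(1)}-1/2)$, where $x^{(1)}$ is the first coordinate of $x$.

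For $n^{-1/2}$, take a linear isometry $\eta$ with $\eta(\mathbf e_1)=\psi$, and let $\mathcal Z=\{0,cn^{-1/2}\psi\}$. The Kullback--Leibler divergence is $c^2/(2\sigma^2)$ and the targets differ by $cn^{-1/2}$, so the two-point bound applies. If $q\le2^dN_*+1$, then $r_n=O(n^{-1/2})$ and nothing more is needed. We therefore assume $q>2^dN_*+1$. The integers $N$ chosen below then satisfy $N_*\le N\le q-1$ for large $n$.

\medskip
\textit{A family of problems.}
Let $N$ be the $d$th power of an integer. Fix $\varphi\in C_c^\infty((0,1)^d)$ of unit norm and orthogonal to the affine functions. Let $\varphi_1,\ldots,\varphi_N$ be its rescaled copies, of unit norm, on $N$ equal subcubes of $\Omega$. Let $U:\R^q\to\Hs$ be a linear isometry with $U\mathbf e_1=\psi$ and $U\mathbf e_{j+1}=\varphi_j$, whose range is orthogonal to the constant function $\mathbf 1$. For $\omega\in\{-1,1\}^N$ and a radius $\nu\le cN^{-\beta}$, put
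\[
\theta_\omega=\nu N^{-1/2}\sum_{j=1}^N\omega_j\mathbf e_{j+1},\qquad
\zeta_\omega=U\theta_\omega+\delta'\mathbf 1,\qquad \delta'=\delta/L.
\]
We have $\|U\theta_\omega\|_{L_\infty}\le C\nu$, and $\|U\theta_\omega\|_{H^j}\le C_j\nu N^{j/d}$ for integers $j$. By interpolation, $\|U\theta_\omega\|_{H^\alpha}\le C\nu N^\beta$. So A2 holds for small $c$. The computer models have the form
\begin{equation}\label{code}
\eta(\theta)=U\theta-g(\theta)\psi+G(\theta)\mathbf 1,
\end{equation}
with real functions $g$ and $G$. In every case $g$, $G$, their derivatives up to order $p$, and the H\"older constants of their $p$th derivatives will be bounded by $C\varepsilon$. For small $\varepsilon$, A3 then holds and $V_{\zeta_\omega}\ge I/2$ on the unit ball. Consequently, a stationary point of $Q_{\zeta_\omega}$ of norm at most $1/2$ is $\theta^*$, and A4 holds.

\medskip
\textit{Information in the physical data.}
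Let $\omega$ be uniformly distributed. Given the design, the data from different subcubes are independent. Those from subcube $j$ are equivalent to one observation $Y_j\sim N(\gamma_j\omega_j,1)$, where $\gamma_j^2=\nu^2\sum_i\varphi_j(x_i)^2/(N\sigma^2)$. The posterior law of $\omega$ is a product law with means $\mu_j=\tanh(\gamma_jY_j)$. With $Y$ standard normal, and conditionally on the design,
\[
\pi_j:=E\mu_j^2=E\omega_j\mu_j=E\tanh(\gamma_j^2+\gamma_jY)\le\gamma_j^2,
\]
because $\tanh$ is odd and 1-Lipschitz. By Markov's inequality, the design satisfies
\begin{equation}\label{information}
\sum_{j=1}^N\pi_j\le100\,n\nu^2/\sigma^2
\end{equation}
with probability at least $0.99$.

\medskip
\textit{Reduction to testing.}
In each case below, the computer model is determined by a random object $\mathcal C$, which is shown to the statistician. We specify two joint laws $H_0$ and $H_1$ of $(\mathcal C,\omega)$, independent of the design and the errors, and a number $\tau_1$, such that:
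\begin{enumerate}[(i)]
\item with probability at least $0.97$ under each law, A2--A5 hold, and $\tau\le\tau_1/4$ under $H_0$, while $\tau\ge3\tau_1/4$ under $H_1$;
\item given any design satisfying (\ref{information}), the $\chi^2$ divergence between the two laws of $(\mathcal C,\text{data})$ is at most $0.01$.
\end{enumerate}
By (ii), the total variation distance is at most $0.05+0.01$. So the Bayes error for testing $H_0$ against $H_1$, with equal prior weights, is at least $0.47$. For each $\mathcal C$, let $\mathcal Z$ consist of those $\zeta_\omega$ for which A2--A5 hold. Suppose that, whenever $\mathcal Z$ is nonempty, some estimator satisfies $\max_{\zeta\in\mathcal Z}P_\zeta(|\check\tau-\tau|\ge\tau_1/4)<1/4$. Comparing $\check\tau$ with $\tau_1/2$ shows that the conditional Bayes error given $\mathcal C$ is at most $1/4$ plus the conditional probability that the event in (i) fails. Averaging gives $0.47\le0.28$, a contradiction. Thus (i) and (ii) yield the lower bound $\tau_1/4$ for some fixed computer model.

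\medskip
\textit{The term $\min(a_k,b_k)$, $2\le k<m$.}
Let $N$ be the largest $d$th power not exceeding $\min\{q-1,n^{k/(2k\beta+k-1)}\}$, and let $\nu=cN^{(k-1)/(2k)}n^{-1/2}$. Then $\nu\le cN^{-\beta}$ and $\nu^k\asymp\min(a_k,b_k)$. Let $\mathcal C$ be an array indexed by $\{1,\ldots,N\}^k$. Given $\omega$, its entries are independent and normal with variance $1/N$. Their means are $0$ under $H_0$ and $\lambda N^{-k/2}\omega_{j_1}\cdots\omega_{j_k}$ under $H_1$. In (\ref{code}) take $G=0$ and
\[
g(\theta)=\varepsilon\sum_{j_1,\ldots,j_k}\mathcal C_{j_1\ldots j_k}\theta_{j_1+1}\cdots\theta_{j_k+1}.
\]
The operator norm of a $k$-linear form on $\R^N$ is at most twice its largest absolute value on $k$-tuples from a $1/(2k)$-net of the unit sphere, and there is such a net with at most $(4k+1)^N$ points. By a union bound, $\|\mathcal C\|\le C$ with probability at least $0.99$ under each law. This gives the required bounds on $g$.

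Since $g$ does not depend on $\theta_1$, the residual at $\theta_\omega+g(\theta_\omega)\mathbf e_1$ is $\delta'\mathbf 1$, which is orthogonal to the range of $D\eta$. So this point is $\theta^*$, A5 holds, and $\tau=g(\theta_\omega)$. The variable $g(\theta_\omega)/(\varepsilon\nu^k)$ is $N(0,1/N)$ under $H_0$ and $N(\lambda,1/N)$ under $H_1$. Hence (i) holds with $\tau_1=\varepsilon\lambda\nu^k$, if $N_*$ is large.

For (ii), condition on the design. Under $H_0$ the array is independent of the data, and the data have the same marginal law under $H_0$ and $H_1$. The likelihood ratio is therefore the posterior average, over $\omega$, of the Gaussian likelihood ratio of the array. Its second moment under $H_0$ is
\[
E\exp(\lambda^2NW^k),\qquad W=\frac1N\sum_{j=1}^N\omega_j\omega_j',
\]
where $\omega$ and $\omega'$ are independent posterior draws and the expectation also averages over the responses. The products $\omega_j\omega'_j$ are then independent signs with means $\pi_j$. Let $\bar\pi=EW$. By (\ref{information}), $\bar\pi\le100c^2\sigma^{-2}N^{-1/k}$, so $N\bar\pi^k\le1$ for small $c$. Since $k\ge2$ and $|W-\bar\pi|\le2$,
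\[
NW^k\le2^k+4^kN(W-\bar\pi)^2 .
\]
By Hoeffding's lemma, $\sqrt N(W-\bar\pi)$ is sub-Gaussian with variance proxy one. The second moment is thus at most $\exp(2^k\lambda^2)(1-2\cdot4^k\lambda^2)^{-1/2}$, which is below $1.01$ for small $\lambda$.

\medskip
\textit{The terms $\rho^m$ and $\delta\rho^{m-1}$.}
Let $N$ be the largest $d$th power not exceeding $\min\{q-1,n^{1/(2\beta+1)}\}$, and let $\nu=c\sqrt{N/n}$. Then $\nu\le cN^{-\beta}$ and $\nu\asymp\rho$. Let $\mathcal C=(\omega^1,\ldots,\omega^M)$ consist of $M=\lceil e^{N/32}\rceil$ independent uniform sign vectors. Under $H_0$, $\omega$ is independent of $\mathcal C$. Under $H_1$, it is a uniformly chosen entry of $\mathcal C$.

Given the design, the likelihood ratio is $M^{-1}\sum_{l=1}^M\prod_j(1+\omega_j^l\mu_j)$. Under $H_0$ the summands are conditionally i.i.d.\ with mean one, given the data. So, by (\ref{information}), the $\chi^2$ divergence is at most
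\[
M^{-1}\prod_j(1+\pi_j)\le\exp(100c^2N/\sigma^2-N/32).
\]
This proves (ii) for small $c$ and large $N_*$.

Two independent uniform sign vectors have inner product above $N/2$ with probability at most $e^{-N/8}$. Hence, with probability at least $1-(M+1)^2e^{-N/8}\ge0.97$, the points $\theta_{\omega^l}$ are at mutual distance at least $\nu$ and, under $H_0$, at distance at least $\nu$ from $\theta_\omega$. We work on this event. Fix a smooth function $\chi$ equal to $1$ on $[0,1/16]$ and to $0$ on $[1/9,\infty)$, and let
\[
B(\theta)=\sum_{l=1}^M\chi\big(|\theta-\theta_{\omega^l}|^2/\nu^2\big).
\]
The summands have disjoint supports, so $\|D^jB\|\le C_j\nu^{-j}$, with $C_j$ independent of $q$. Also $|\theta_1|\le\nu$ on the support of $B$. We use (\ref{code}) with either
\[
\text{(a)}\quad g=\varepsilon\nu^mB,\ \ G=0,\qquad\text{or}\qquad
\text{(b)}\quad g=0,\ \ G=\varepsilon\nu^{m-1}\theta_1B .
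\]
In both cases the $j$th derivatives are bounded by $C\varepsilon\nu^{m-j}$ for $0\le j\le p+1$. The increment of the $p$th derivative between $\theta$ and $\theta'$ is therefore at most
\[
C\varepsilon\min\{\nu^{m-p},\nu^{m-p-1}|\theta-\theta'|\}\le C\varepsilon|\theta-\theta'|^{m-p},
\]
as required.

Under $H_0$, $B$ vanishes near $\theta_\omega$. So $\theta^*=\theta_\omega$, $\tau=0$, and the discrepancy is $\delta'$. Under $H_1$, $B=1$ on the ball of radius $\nu/4$ about $\theta_\omega$. In case (a), $\theta^*=\theta_\omega+\varepsilon\nu^m\mathbf e_1$, the discrepancy is $\delta'$, and (i) holds with $\tau_1=\varepsilon\nu^m$. In case (b), put $a=\varepsilon\nu^{m-1}$. On that ball,
\[
Q_{\zeta_\omega}(\theta)=|\theta-\theta_\omega|^2+(\delta'-a\theta_1)^2 .
\]
This quadratic is stationary at $\theta_\omega+\tau_1\mathbf e_1$, where $\tau_1=\delta'a/(1+a^2)<\nu/4$, and its value there is at most $\delta'^2$. So (i) holds with $\tau_1\asymp\delta\rho^{m-1}$.
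\end{proof}

In all these constructions $\|h-\psi\|\to0$. The information bound of Theorem \ref{Th efficiency} thus equals $\sigma^2$ throughout, even when the root-$n$ rate is unattainable.

Given a sequence $q=q_n$, say that \textit{root-$n$ calibration is possible} if some estimator has error $O_p(n^{-1/2})$ uniformly over the problems satisfying A1--A5.

\begin{corollary}\label{Co}
Fix $\delta$. Let $\ell=m$ if $\delta=0$, and $\ell=m-1$ if $\delta>0$. Define
\[
q_n^*=
\begin{cases}
n^{1-1/\ell}&\text{if }\alpha<d/(2\ell-2),\\
n&\text{if }d/(2\ell-2)\le\alpha<d/4,\\
\infty&\text{if }\alpha\ge\max\{d/(2\ell-2),\,d/4\}.
\end{cases}
\]
Root-$n$ calibration is possible if and only if $q=O(q_n^*)$, where $q_n^*=\infty$ imposes no restriction. If $q=o(q_n^*)$ and $\alpha\notin\{d/(2\ell-2),d/4\}$, then $\sqrt nR_n\to0$, as required in Theorem \ref{Th efficiency}.
\end{corollary}

\begin{proof}
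By Theorems \ref{Th upper} and \ref{Th lower}, root-$n$ calibration is possible exactly when $R_n=O(n^{-1/2})$. We have $\delta\rho^{m-1}+\rho^m\asymp\rho^\ell$. Moreover, $\rho_0^\ell\le n^{-1/2}$ exactly when $\alpha\ge d/(2\ell-2)$, and for $k\ge2$, $b_k\le n^{-1/2}$ exactly when $\alpha\ge d/(2k)$. Finally, $\sqrt n\,a_k=(q/n)^{(k-1)/2}$.

In the first case, $\rho^\ell=O(n^{-1/2})$ is equivalent to $q=O(n^{1-1/\ell})$, and then $a_k=o(n^{-1/2})$ for all $k\ge2$. In the second case, $\rho^\ell\le n^{-1/2}$ and $\sqrt n\,b_2\to\infty$, so the condition is $q=O(n)$. In the third case, $\rho^\ell$ and all the $b_k$ are at most $n^{-1/2}$. The last claim follows from the same comparisons with strict inequalities.
\end{proof}

\section{Ordinary Least Squares}

The ordinary least squares (OLS) estimator $\hat\theta^{OLS}$ minimizes $\sum_i\{y_i^p-y^s(x_i,\theta)\}^2$ over $\Theta$. For fixed $q$, \citet{TW} show that it is root-$n$ consistent, and that it matches the $L_2$ calibration when the model is perfect. With many parameters it can lose the rate, even for a perfect quadratic model.

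Let $\phi_j(x)=\sqrt2\cos(j\pi x^{(1)})$, let $\Theta$ be the unit ball, and for a small fixed $\varepsilon>0$ let
\begin{equation}\label{quadratic}
y^s(x,\theta)=\Big(\theta_1-\varepsilon\sum_{j=2}^q\theta_j^2\Big)\phi_1(x)+\sum_{j=2}^q\theta_j\phi_j(x),\qquad \zeta=0 .
\end{equation}
Here $\theta^*=0$ and $\delta=0$. For $f(\theta)=\theta_1$, the influence function is $h=\phi_1$.

\begin{proposition}
Assume A1 with normal errors and $\sigma>0$. Under (\ref{quadratic}), if $q\to\infty$ and $q\log q=o(n)$, then
\[
\hat\theta_1^{OLS}=\varepsilon\sigma^2\frac qn\{1+o_p(1)\}+O_p(n^{-1/2}).
\]
\end{proposition}

\begin{proof}
The map $\theta\mapsto v=(\theta_1-\varepsilon\sum_{j\ge2}\theta_j^2,\theta_2,\ldots,\theta_q)$ is a bijection of $\R^q$, and the model is linear in $v$. The $\phi_j$ are orthonormal and $\sum_{j\le q}\phi_j^2\le2q$. By the matrix Chernoff inequality \citep{Tropp}, their empirical Gram matrix $\hat\Sigma$ satisfies $\|\hat\Sigma-I\|=o_p(1)$. Given the design, the unconstrained least squares estimator $\hat v$ is $N(0,\sigma^2\hat\Sigma^{-1}/n)$. Hence $\hat v_1=O_p(n^{-1/2})$ and $\sum_{j\ge2}\hat v_j^2=\sigma^2(q/n)\{1+o_p(1)\}$. The corresponding $\theta$ lies in $\Theta$ with probability tending to one, and its first coordinate is $\hat v_1+\varepsilon\sum_{j\ge2}\hat v_j^2$.
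\end{proof}

Thus OLS is not root-$n$ consistent here when $\sqrt n\ll q\ll n/\log n$. The same problem satisfies A1--A5 with $m=3$ and $\alpha=d$, so Theorem \ref{Th efficiency} shows that the corrected $L_2$ calibration is efficient for it, however fast $q$ grows.

\section{Examples}

\subsection{Example 1: perfect and imperfect computer models}

Take $m=3$, so that the second derivatives in $\theta$ are Lipschitz. Table \ref{Tab1} gives the critical dimension. For a rough true process, a perfect model supports of order $n^{2/3}$ parameters, and an imperfect one supports only of order $n^{1/2}$. Formula (\ref{main}) also describes the transition between them. If $\alpha<d/4$ and $\delta=\delta_n$, root-$n$ calibration is possible exactly when
\[
q=O\big(\min\{n^{2/3},\ \sqrt n/\delta_n\}\big).
\]
The discrepancy therefore begins to matter at size $n^{-1/6}$. The Mat\'ern native spaces used by \citet{TW} have $\alpha>d/2$, and for them the number of parameters is unrestricted.

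\begin{table}[ht]
\centering
\caption{Critical number of parameters $q_n^*$ for $m=3$.}\label{Tab1}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
 & $\alpha<d/4$ & $d/4\le\alpha<d/2$ & $\alpha\ge d/2$\\ \hline
Perfect model & $n^{2/3}$ & $\infty$ & $\infty$\\ \hline
Imperfect model & $n^{1/2}$ & $n^{1/2}$ & $\infty$\\ \hline
\end{tabular}
\end{table}

\subsection{Example 2: more parameters than observations}

Take $\alpha=1$, $d=10$ and $m\ge7$. Then $\rho^{m-1}\le n^{-1/2}$ and $q_n^*=n$. The terms of (\ref{main}) that can exceed the order $n^{-1/2}$ are those with $k=2,3,4$, and
\[
b_2=n^{-2/7},\qquad b_3=n^{-9/26},\qquad b_4=n^{-8/19}.
\]
For $q\asymp n^{1+x}$ with $x\ge0$, the minimax rate is $n^{-e(x)}$, where $e$ interpolates linearly between the values in Table \ref{Tab2}. Just above $q=n$, the hardest models are quartic in $\theta$. As $q$ grows they are overtaken by cubic models, and then by quadratic ones. The rate of quadratic functionals is reached only at $q\asymp n^{10/7}$.

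\begin{table}[ht]
\centering
\caption{Exponent of the minimax rate in Example 2.}\label{Tab2}
\medskip
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$x$ & $0$ & $1/19$ & $3/38$ & $2/13$ & $4/13$ & $\ge3/7$\\ \hline
$e(x)$ & $1/2$ & $8/19$ & $8/19$ & $9/26$ & $9/26$ & $2/7$\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks and Further Discussions}

Under A1--A5, we have found the minimax rate for a smooth function of the $L_2$ projection for every number of calibration parameters. Smoothness of the computer model in its parameters and smoothness of the physical response in the control variables each raise the critical dimension. A nonzero discrepancy costs one derivative, because the estimating equation multiplies it by the gradient of the computer model.

The lower bound is a worst case over computer models, and the least favorable model depends on $n$, $q$ and $\delta$. Particular models can be easier. For a linear model and a linear $f$, for instance, the target is a linear functional of $\zeta$, and $q$ plays no role. Condition A4 excludes ill-conditioned models, which are common in inverse problems. Finding the quantity that replaces $q$ for them is an open problem.

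The estimator uses exact derivatives of the computer model and the values of $\alpha$ and $m$. Its number of batches is bounded but can be large, and we have not studied its computational cost or finite-sample behavior. Emulation error, adaptation to unknown smoothness and fixed designs also remain to be treated when $q$ is large.

\end{document}
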